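\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Eon}{E_{\mathrm{on}}}
\newcommand{\Eoff}{E_{\mathrm{off}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stacking Without Shifts: The Exact Online Space Requirement and an Offline Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items are loaded and unloaded at $p$ points and are stored in $s$ stacks of capacity $h$, with at most $m$ items present at a time. Olsen showed that an online algorithm avoids shifts if $m+(h-1)\lceil p/2\rceil\le sh$, and asked whether the gap to his lower bound can be reduced. We close the gap for online algorithms: for all $s$, $h$ and $p\ge4$, shifts can always be avoided online if and only if $m+(h-1)\min\{s,\lceil p/2\rceil-1\}\le sh$. For even $p$ this is also the exact offline condition. For odd $p\ge 80h(\log_2p)^2$ we give an offline algorithm showing that the exact offline condition has $\lfloor p/2\rfloor$ in place of $\lceil p/2\rceil$. The restriction on $p$ is necessary up to a factor $O(\log^2p)$. For the remaining odd $p$ we determine the offline space requirement to within $\min\{h-1,(p+9)/6\}$ slots.
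\end{abstract}

\section{Introduction}

A container ship, a terminal yard and a set of dead-end train tracks can all be modeled as a stacking area with $s$ Last In First Out stacks, each holding at most $h$ items. Every item enters the area at one of $p$ load/unload points and leaves at a later one. If an item is buried under an item that stays longer, then the upper item must be moved. Such a move is called a \emph{shift}.

Let $m$ be the maximum number of items present at the same time. The area must have $sh\ge m$ slots, and in general it needs more if shifts are to be avoided. This paper studies how many more. The answer may depend on what is known in advance. An \emph{online} algorithm places each item without knowing the later items, while an \emph{offline} algorithm sees the whole instance.

\subsection{Related Work}

The closest work is that of Olsen~\cite{Olsen2026}. He colors the items with $\lceil p/2\rceil$ colors and keeps different colors in different stacks, a strategy also used in~\cite{Olsen2023}. His main theorem says that this online algorithm avoids shifts if
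\begin{equation}\label{eq:olsen}
m+(h-1)\lceil p/2\rceil\le sh\enspace.
\end{equation}
He also constructs instances with $m+(h-1)(\lfloor p/2\rfloor-1)-1=sh$ on which no algorithm avoids shifts. This leaves a gap of $h-1$ slots for even $p$ and $2(h-1)$ slots for odd $p$, and narrowing it is posed as an open problem. We know of no later work on this gap.

Avriel et al.~\cite{Avriel2000} relate stowage to the coloring of circle graphs and prove NP-hardness for stacks of unbounded capacity. The problem is also NP-hard for fixed $h\ge6$~\cite{Cornelsen2007,Jansen2003}. Wang et al.~\cite{Wang2014} analyze heuristics for minimizing the number of stacks when shifts are forbidden. Competitive ratios are studied in~\cite{Demange2012,Demange2018}.

The number $\lceil p/2\rceil$ is the book thickness of the complete graph on $p\ge4$ vertices~\cite{Bernhart1979}. The classical book drawings of this graph group the edges by the sum of their endpoints. \'Abrego et al.~\cite{Abrego} review these drawings and note that certain edges may be put on either of two pages. Our offline algorithm uses a freedom of the same kind.

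\subsection{Contribution}

Let $\Eon$ and $\Eoff$ denote the least extra space $sh-m$ that guarantees no shifts online and offline, respectively (see Definition~\ref{def:extra}). We prove the following for $p\ge4$.
\begin{itemize}
\item For all $s$ and $h$,
$$\Eon=(h-1)\min\{s,\lceil p/2\rceil-1\}\enspace,$$
and $\Eoff=\Eon$ if $p$ is even or $s<\lfloor p/2\rfloor$ (Theorem~\ref{thm:online}). The upper bound only takes a sharper count in Olsen's analysis. The new ingredient is a matching adversary for odd $p$.
\item For odd $p\ge80h(\log_2p)^2$ and all $s$,
$$\Eoff=(h-1)\min\{s,\lfloor p/2\rfloor-1\}\enspace,$$
and a stacking can be found in expected polynomial time (Theorem~\ref{thm:offline}). For $s\ge\lfloor p/2\rfloor$ this is $2(h-1)$ slots less than in~(\ref{eq:olsen}), and $h-1$ slots less than any online algorithm needs. Most of the paper is devoted to this result.
\item For every odd $p\ge5$ we have $\Eon-\Eoff\le\min\{h-1,(p+9)/6\}$ (Observation~\ref{obs:circular}). In particular, the formula for $\Eoff$ above is false for odd $p<6h-15$ and $s\ge\lfloor p/2\rfloor$.
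\end{itemize}

Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:online} treats online stacking and Sec.~\ref{sec:offline} treats offline stacking.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{Olsen2026}. An item is given by an interval $[a,b]$ with integers $0\le a<b\le p-1$. It is loaded at $a$ and unloaded at $b$. An instance is a multiset of items. At each point, unloading precedes loading, and the arriving items are loaded longest first. Two intervals \emph{overlap} if they can be written $[a,b]$ and $[a',b']$ with $a<a'<b<b'$. An assignment of items to stacks that respects the capacities has no shifts exactly when no stack receives two overlapping items.

\begin{definition}\label{def:extra}
Fix $s$, $h$ and $p$. The number $\Eoff$ is the least integer $E$ such that every instance with $m+E\le sh$ can be stacked without shifts. The number $\Eon$ is the least integer $E$ such that some deterministic online algorithm, knowing $s$, $h$ and $p$, stacks every such instance without shifts.
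\end{definition}

Clearly $\Eoff\le\Eon$. Both are $0$ for $p\le3$, where no intervals overlap.

For $0\le t\le p-2$, \emph{leg} $t$ is the stretch between the points $t$ and $t+1$. The interval $[a,b]$ \emph{covers} leg $t$ if $a\le t<b$, so $m$ is the maximum number of items covering a leg. The \emph{sum} of $[a,b]$ is $a+b$. An interval is \emph{empty} if no item has this interval.

A coloring of the items is \emph{proper} if overlapping items have different colors. Items with the same interval may have different colors. If $n$ items of color $c$ cover leg $t$, then the \emph{waste} of $c$ on $t$ is $h\lceil n/h\rceil-n$, a number between $0$ and $h-1$.

All our algorithms use the \emph{color rule} from~\cite{Olsen2026}: an arriving item goes on a partially filled stack of its own color if there is one, and otherwise it starts a new stack.

\begin{lemma}\label{lem:waste}
Suppose that a proper coloring has total waste at most $q(h-1)$ on every leg. If $m+(h-1)\min\{s,q-1\}\le sh$, then the color rule uses at most $s$ stacks and makes no shifts.
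\end{lemma}

\begin{proof}
Stacks are monochromatic, so there are no shifts. An arriving item is contained in every item of its color that is present. Each color therefore behaves as one unbounded stack, which the rule cuts into pieces of height $h$ starting from the bottom. Hence $n$ items of one color occupy $\lceil n/h\rceil$ stacks. Since unloading precedes loading, it suffices to count the stacks in use on the legs.

If $s\le q-1$, then the condition says $m\le s$, and we are done. Otherwise the number of stacks in use is at most $(m+q(h-1))/h\le s+(h-1)/h$. Being an integer, it is at most $s$.
\end{proof}

\section{Optimal Online Stacking}\label{sec:online}

We begin with Olsen's lower bound, adjusted to cover small values of $s$.

\begin{lemma}\label{lem:clique}
$\Eoff\ge(h-1)\min\{s,\lfloor p/2\rfloor-1\}$.
\end{lemma}

\begin{proof}
Let $c=\min\{s+1,\lfloor p/2\rfloor\}$. The intervals $[i,i+c]$, $0\le i<c$, overlap pairwise. Take $(s+1-c)h+1$ items with the first interval and one item with each of the others. Avoiding shifts takes $s+1$ stacks, and $m=sh-(h-1)(c-1)+1$.
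\end{proof}

For odd $p$, an online algorithm faces a decision at the first point that can be punished either way.

\begin{theorem}\label{thm:online}
For all $s,h\ge1$ and $p\ge4$,
$$\Eon=(h-1)\min\{s,\lceil p/2\rceil-1\}\enspace.$$
If $p$ is even or $s<\lfloor p/2\rfloor$, then $\Eoff=\Eon$.
\end{theorem}

\begin{proof}
Give $[a,b]$ the classical color $\lfloor((a+b)\bmod p)/2\rfloor$. The sums of two overlapping intervals differ by at least $2$ and at most $p-2$, so the coloring is proper. It is computed online and has at most $\lceil p/2\rceil$ colors. Lemma~\ref{lem:waste} gives the upper bound on $\Eon$. If $p$ is even or $s<\lfloor p/2\rfloor$, then this bound matches Lemma~\ref{lem:clique}.

Now let $p=2k+1$ with $k\ge2$, and let $z=s-k\ge0$. At point $0$ we present one item $[0,k+1]$ and $zh+1$ items $[0,k]$. Let $S$ be the stack that receives $[0,k+1]$.

Suppose that $S$ receives no item $[0,k]$. Then at least $z+2$ stacks are in use. We present one item $[i,k+1+i]$ for each $i=1,\ldots,k-1$. These items overlap each other and all the earlier items. Avoiding shifts takes $z+2+(k-1)=s+1$ stacks.

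Suppose instead that $S$ receives an item $[0,k]$. We present one item $[i,k+i]$ for each $i=1,\ldots,k-1$. These items overlap each other and $[0,k]$, so they need $k-1$ distinct stacks other than $S$. At point $k$ the items $[0,k]$ leave, and we present $zh+1$ items $[k,2k]$. They overlap $[0,k+1]$ and all the items $[i,k+i]$. Avoiding shifts takes $k+(z+1)=s+1$ stacks.

In both cases $m=zh+k+1=sh-(h-1)k+1$. Hence $\Eon\ge(h-1)k$.
\end{proof}

The two instances in the proof agree at point $0$. The lower bound therefore also holds if all items loaded at a point are revealed together. For the same reason, any randomized online algorithm fails on one of the two instances with probability at least $1/2$.

\section{An Offline Stacking Algorithm}\label{sec:offline}

Throughout this section $p=2k+1\ge5$. To match Lemma~\ref{lem:clique}, we want a proper coloring with total waste at most $k(h-1)$ on every leg, although $k+1$ colors may be needed. This raises two questions:
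\begin{enumerate}
\item How can we control which legs are covered by more than $k$ colors?
\item How can we reduce the waste on all of those legs at once?
\end{enumerate}

We start with question 1. \emph{Level} $\ell$, for $1\le\ell\le p-1$, consists of the $p-\ell$ intervals of length $\ell$. The interval $[i,i+\ell]$ has \emph{position} $i$. For $1\le L\le k$ we assign \emph{rank} $L$ to the \emph{short} level $L$, to the \emph{long} level $p-L$, and to the two legs $L-1$ and $p-1-L$. Note that
\begin{equation}\label{eq:cover}
[a,b]\text{ covers all legs of rank greater than }D\text{ if }a\le D\text{ and }b\ge p-1-D\enspace.
\end{equation}

A \emph{scheme} declares each level $\ell$ to be \emph{plain}, \emph{skipping} or \emph{splitting}. We put $e_\ell=0$, $-1$ or $1$, respectively. Each level that is not plain has a distinguished interval, its \emph{pivot}. We require that
\begin{itemize}
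\item level $p-1$ is plain,
\item at least one of the two levels of each rank is plain, and
\item the levels adjacent to a splitting level are plain.
\end{itemize}

Level $\ell$ will receive a \emph{block} $B_\ell$ of $p-\ell+e_\ell$ consecutive integers as its colors. Let $u$ be the position of the pivot, and let $\one$ denote an indicator. The color $\min B_\ell+r$ has \emph{index} $r$, and it is \emph{attached} to the interval at position
$$r\ \text{ (plain)},\qquad r+\one_{r\ge u}\ \text{ (skipping)},\qquad r-\one_{r>u}\ \text{ (splitting)}\enspace.$$
Thus a skipping pivot has no color, a splitting pivot has two colors, and every other interval has one. For a leg $t$, let $K_t$ be the set of integers from $\min B_{t+1}$ to $\max B_{p-1-t}$.

\begin{lemma}\label{lem:scheme}
For every scheme, the blocks can be chosen independently of the splitting pivots so that the following statements hold.
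\begin{enumerate}
\item[(a)] The intervals to which a color is attached are nested.
\item[(b)] Every color attached to an interval covering leg $t$ lies in $K_t$.
\item[(c)] $|K_t|\le k+1$, and $|K_t|\le k$ if a level with the same rank as $t$ is skipping.
\item[(d)] The blocks of adjacent levels of different types have the same midpoint.
\item[(e)] If levels $\ell+1$ and $\ell$ are skipping, with pivots at positions $u$ and $v\in\{u,u+1\}$ respectively, then the intervals immediately to the right of the two pivots have the same color.
\end{enumerate}
\end{lemma}

\begin{proof}
We require that $B_\ell$ arises from $B_{\ell+1}$ by adding $\alpha$ colors at the low end and $\beta$ colors at the high end, as in the following table. Here $u$ and $v$ are the pivot positions on levels $\ell+1$ and $\ell$. A color with index $r$ on level $\ell+1$ has index $r+\alpha$ on level $\ell$, and the last column shows how its position changes.
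\begin{center}
\begin{tabular}{llll}
level $\ell+1$ & level $\ell$ & $(\alpha,\beta)$ & change of position\\ \hline
plain & plain & $(0,1)$ or $(1,0)$ & $\alpha$\\
plain & skipping & $(0,0)$ & $\one_{r\ge v}$\\
skipping & plain & $(1,1)$ & $1-\one_{r\ge u}$\\
plain & splitting & $(1,1)$ & $1-\one_{r+1>v}$\\
splitting & plain & $(0,0)$ & $\one_{r>u}$\\
skipping & skipping, $v\le u$ & $(0,1)$ & $\one_{r\ge v}-\one_{r\ge u}$\\
skipping & skipping, $v>u$ & $(1,0)$ & $1+\one_{r+1\ge v}-\one_{r\ge u}$
\end{tabular}
\end{center}
In every row $\alpha+\beta=1+e_\ell-e_{\ell+1}$, so the block sizes are correct. The change of position is always $0$ or $1$, which proves (a). Statement (d) holds because $\alpha=\beta$ when the types differ. Statement (e) is the case $r=u$ of the last two rows.

In every row, a color added at the low end is attached to $[0,\ell]$, and a color added at the high end is attached to $[p-1-\ell,p-1]$. A color below $\min B_{t+1}$ is added at the low end on a level $\ell\le t$. By (a), all its intervals lie in $[0,t]$. Likewise, a color above $\max B_{p-1-t}$ has all its intervals in $[t+1,p-1]$. This proves (b).

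For (c) we use the choice in the first row. Let $\mu_\ell$ be the midpoint of $B_\ell$. A step between adjacent levels changes the midpoint by at most $1/2$, and between two plain levels we may choose the change to be $1/2$ or $-1/2$. We construct the blocks for the ranks $L=k,k-1,\ldots,1$ in this order, maintaining
\begin{equation}\label{eq:balance}
|\mu_{p-L}-\mu_L|\le1/2\enspace.
\end{equation}
The two levels of rank $k$ are adjacent, so any choice that agrees with the table will do for $L=k$. Passing from rank $L+1$ to rank $L$ takes one step among the short levels and one among the long levels. If one of the steps joins two plain levels, then we make the other step first. The difference is then at most $1$ in absolute value, and the free step restores~(\ref{eq:balance}). If neither step joins two plain levels, then neither joins two skipping levels, since each rank has a plain level. By (d), neither midpoint changes.

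The levels $t+1$ and $p-1-t$ are the two levels with the rank of leg $t$. By~(\ref{eq:balance}),
$$|K_t|=\mu_{p-1-t}-\mu_{t+1}+\frac{|B_{p-1-t}|+|B_{t+1}|}{2}\le k+1+\frac{e_{t+1}+e_{p-1-t}}{2}\enspace.$$
One of the two levels is plain and $|K_t|$ is an integer, so (c) follows.
\end{proof}

We turn to question 2. Fix a scheme and its blocks, but leave the splitting pivots open. Items on skipping pivots get fixed colors, to be specified later. All other items on plain or skipping levels get the color attached to their interval. An item at position $i$ on a splitting level $\ell$ has the \emph{lower color} $\min B_\ell+i$ and the \emph{upper color} $\min B_\ell+i+1$. The lower color is attached to its interval if $i\le u$, and the upper color is attached if $i\ge u$.

Put $W=8h$. A \emph{switch} consists of a set of splitting levels and $W$ \emph{marked} items on these levels with distinct lower colors. We call these lower colors the \emph{marked colors}. \emph{Setting} the switch to a marked color $c$ colors the items on its levels as follows:
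\begin{itemize}
\item The marked item with lower color $c$ gets its upper color.
\item Every other item gets its lower color if this is at most $c$, and its upper color otherwise.
\end{itemize}
This agrees with a choice of pivots. On each level, take the interval with lower color $c$, or the appropriate end interval if there is none. Items on splitting levels that belong to no switch get their lower colors, which agrees with a pivot at the last position.

The \emph{range} of a switch is the set of integers from its smallest marked color to its largest marked color plus one. Switches are \emph{disjoint} if their sets of levels are disjoint and their ranges are disjoint. A switch \emph{guards} leg $t$ if all its marked items cover $t$. The \emph{saving} of a color on $t$ is $h-1$ minus its waste on $t$. A switch guarding $t$ \emph{succeeds} on $t$ if the savings of its marked colors add up to at least $h-1$. Otherwise it \emph{fails} on $t$.

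\begin{lemma}\label{lem:switch}
Let pairwise disjoint switches be set independently and uniformly at random, and let $t$ be a leg. The switches guarding $t$ fail on $t$ independently, each with probability less than $1/8$. If $j$ of them succeed, then the colors in $K_t$ have total waste at most $(|K_t|-j)(h-1)$ on $t$.
\end{lemma}

\begin{proof}
If the color of an item depends on the setting of a switch, then both its lower and its upper color lie in the range of that switch. Hence the success of a switch depends only on its own setting. This gives the independence.

Consider a switch that guards $t$ and has a failing setting, and let $c^*$ be the largest one. Let $c<c^*$ be another failing setting. The items of color $c$ under setting $c$ are those of color $c$ under setting $c^*$, minus one marked item, and this item covers $t$. Suppose that color $c$ has saving $0$ under setting $c^*$. Then the number of its items covering $t$ is $1$ modulo $h$. Under setting $c$ this number is $0$ modulo $h$, so the saving is $h-1$. This contradicts that setting $c$ fails.

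Thus each failing setting $c<c^*$ contributes a saving of at least $1$ under setting $c^*$. Since $c^*$ fails, there are at most $h-2$ such settings. So at most $h-1$ of the $8h$ settings fail.

Finally, the marked colors of a switch guarding $t$ lie in $K_t$ by Lemma~\ref{lem:scheme}(b). Savings are nonnegative and disjoint switches have no marked color in common, so the last claim follows.
\end{proof}

Legs of small rank are hard to guard. We handle them by making the shortest levels skipping, and we must then find a color for the items on their pivots. If the instance has a suitable empty region, then an existing color can absorb these items. If it does not, then there are enough switches to pay for an additional color.

\begin{theorem}\label{thm:offline}
Let $p\ge5$ be odd with $p\ge80h(\log_2p)^2$. Then for every $s\ge1$,
$$\Eoff=(h-1)\min\{s,\lfloor p/2\rfloor-1\}\enspace.$$
If $m+\Eoff\le sh$, then a stacking without shifts can be found in expected time polynomial in $p$ and the number of items.
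\end{theorem}

\begin{proof}
The case $h=1$ is trivial, so let $h\ge2$. By Lemmas~\ref{lem:waste} and~\ref{lem:clique}, it suffices to find, for any instance, a proper coloring in which every leg is \emph{good}, meaning that its total waste is at most $k(h-1)$. Put
$$J=\lceil\log_4p\rceil,\qquad T=9hJ,\qquad Z=2J(2T+3)\enspace.$$
The hypothesis forces $\log_2p>13$, so $7\le J\le\frac{15}{26}\log_2p$. Hence $6Z\le228hJ^2<p$. In particular $\sqrt p>21J$, and we obtain
\begin{equation}\label{eq:param}
3Z\le k,\qquad T\ge J(W+1)+2,\qquad T\ge4W,\qquad p\,8^{-J}\le\frac1{\sqrt p}<\frac1{21J}\enspace.
\end{equation}

Divide the long levels of ranks $2Z+1,\ldots,3Z$ into $2J$ \emph{bands} of $2T+3$ consecutive levels, numbered $g=0,\ldots,2J-1$. The \emph{window} of band $g$ consists of the $8W$ integers
$$p-1+g(2T+3)+j,\qquad 0\le j<8W\enspace.$$
By~(\ref{eq:param}), numbers in different windows differ by at least $4$, and every number in a window has the form $p-1+y$ with $0\le y<Z$. If this number has the parity of $p-L$, where $2Z<L\le3Z$, then it is the sum of the interval
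$$\left[\frac{L-1+y}{2},\ p-1-\frac{L-1-y}{2}\right]$$
on the long level of rank $L$. Since $0\le L-1\pm y<4Z$, this interval lies in $[0,p-1]$, and by~(\ref{eq:cover}) it covers all legs of rank greater than $2Z$.

\medskip\noindent
\textbf{Case 1:} \emph{The window of some band contains four consecutive numbers $\sigma,\ldots,\sigma+3$, none of which is the sum of an item in that band.}

Fix such a band. Call its levels \emph{inner}, except for the first and the last. Call a rank $L$ with $T<L\le k$ \emph{full} if its long level has no empty interval. No rank in the band is full. Choose an inclusion-maximal set of full ranks $L_1<L_2<\cdots$, possibly empty, with no two consecutive. We define a scheme as follows.
\begin{itemize}
\item The long levels of the ranks $L_i$ are splitting. The long levels of the ranks $L_i\pm1$ and of the ranks at most $T$ are plain.
\item Every other long level has an empty interval, by maximality. It is skipping and has an empty pivot. This applies to all $2T+1$ inner levels, and there we take the pivot with sum $\sigma$ or $\sigma+1$.
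\item The short levels $1,\ldots,T$ are skipping, and the other short levels are plain.
\end{itemize}
The three requirements on a scheme are satisfied. It remains to choose the pivots of the levels $1,\ldots,T$.

On each inner level, the interval immediately to the right of the pivot has sum $\sigma+2$ or $\sigma+3$, so it is empty. Let $I=[x,x']$ be the longest of these intervals. The shortest is then $I'=[x+T,x'-T]$. On level $\ell\le T$ we take the pivot $[x,x+\ell]$.

Apply Lemma~\ref{lem:scheme}. The pivot of an inner level $\ell$ has position $\lceil(\sigma-\ell)/2\rceil$. By (e), the $2T+1$ empty intervals from $I$ to $I'$ therefore have the same color $\gamma$. We give the color $\gamma$ to all items on the pivots $[x,x+\ell]$. These items share an endpoint and lie in $[x,x+T]$. By (a), any other item of color $\gamma$ contains $I$ or lies in $I'$, so it overlaps none of them. Hence the coloring is proper for every choice of splitting pivots. The added items lie in $I$, so by (b) every item covering a leg $t$ has its color in $K_t$.

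By (c), a leg is good unless its rank is $L_i-1$, $L_i$ or $L_i+1$ for some $i$. We charge each leg of such a rank to one such $i$, so at most six legs are charged to each $i$.

The block $B_{p-T}$ has $T$ colors. By~(\ref{eq:param}), it contains $J$ disjoint runs of $W+1$ consecutive colors that avoid its first and last color. For each chosen rank $L_i$ with $i\le J$ we form a switch on the single level $p-L_i$. The block of this level has $L_i+1$ colors and contains $B_{p-T}$. So the first $W$ colors of run $i$ are lower colors of positions between $1$ and $L_i-2$. The rank is full, so we can mark one item at each of these $W$ positions. These switches are pairwise disjoint. By~(\ref{eq:cover}), switch $i$ guards every leg of rank at least $L_i-1$.

Set the switches at random. A leg charged to $i$ is guarded by the first $\min\{i,J\}$ switches, and it is good if one of them succeeds. By Lemma~\ref{lem:switch} and~(\ref{eq:param}), the probability that some leg is not good is at most
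$$6\sum_{i\ge1}8^{-i}+p\,8^{-J}<\frac67+\frac1{147}<\frac78\enspace.$$

\medskip\noindent
\textbf{Case 2:} \emph{No band has four such numbers.}

Split each window into $2W$ groups of four consecutive numbers. Each group contains the sum of an item in the band. So each band has $W$ items whose sums are distinct, lie in its window, and have a common parity. For at least $J$ bands this parity is the same. Select $J$ such bands and mark their $W$ items. The sum and the length of an interval have the same parity, so all marked items lie on levels of this parity.

We define a scheme as follows. The long levels of this parity with rank between $2Z+1$ and $3Z$ are splitting. Each short level $\ell\le2Z$ is skipping, with pivot $[2Z,2Z+\ell]$. All other levels are plain. The three requirements on a scheme are again satisfied.

Apply Lemma~\ref{lem:scheme}, and give one new color to all items on the skipping pivots. They share an endpoint, so the coloring is proper for every choice of splitting pivots. They cover only legs between $2Z$ and $4Z-1$, and these have rank greater than $2Z$ because $p>6Z$. By (b) and (c), all legs of rank at most $2Z$ are good. On any other leg $t$, only the colors in $K_t$ and the new color occur, at most $k+2$ colors in all.

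By (d), the blocks of all splitting levels have the same midpoint $\mu$. An item with sum $\tau$ on a splitting level $\ell$ therefore has lower color
$$\mu-\frac{p-\ell}{2}+\frac{\tau-\ell}{2}=\mu+\frac{\tau-p}{2}\enspace.$$
Marked items in the same band thus have distinct lower colors, and the lower colors of marked items in different bands differ by at least $2$. The splitting levels and marked items of the selected bands hence form $J$ pairwise disjoint switches. Each of them guards all legs of rank greater than $2Z$.

Set the switches at random. A leg of rank greater than $2Z$ is good if at least two switches succeed on it. By Lemma~\ref{lem:switch} and~(\ref{eq:param}), the probability that some leg is not good is at most
$$p\cdot J\cdot8^{-(J-1)}<\frac8{21}\enspace.$$

\medskip
In both cases all legs are good with probability more than $1/8$. The scheme and the switches are built in polynomial time, and the waste of a coloring can be computed in polynomial time. We repeat the random choice until all legs are good and then apply the color rule.
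\end{proof}

Theorem~\ref{thm:offline} needs a lower bound on $p$ in terms of $h$. We show this with instances that force shifts without containing a large set of pairwise overlapping intervals. The count is the standard one for circular cliques~\cite{Vince1988}.

\begin{observation}\label{obs:circular}
If $p=2k+1\ge5$ and $s\ge k$, then $\Eoff\ge kh-2\lfloor p/3\rfloor-1$. Consequently, for all odd $p\ge5$ and all $s$ and $h$,
$$\Eon-\Eoff\le\min\{h-1,(p+9)/6\}\enspace.$$
\end{observation}

\begin{proof}
Let $d=\lfloor p/3\rfloor+1$, so that $2d<p<3d$. Place the $p$ points on a cycle. For each of the $p$ arcs with $d$ edges, take the interval with the same endpoints. These are the intervals of lengths $d$ and $p-d$. If two distinct arcs share an edge, then their endpoints alternate around the cycle because $2d<p$, so their intervals overlap. Among any three arcs, two share an edge because $3d>p$. In a stacking without shifts, each stack is therefore used by at most two of the $p$ intervals.

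Let $z=s-k$. Take $zh+1$ items with each of the intervals $[0,d]$ and $[d,2d]$, and one item with each of the other $p-2$ intervals. The first two intervals use at least $z+1$ stacks each. There are thus at least $p+2z=2s+1$ pairs of an interval and a stack used by it, so $s$ stacks do not suffice.

A leg is covered by at most $d$ intervals of each of the two lengths, and by at most one of $[0,d]$ and $[d,2d]$. Hence $m\le zh+2d$, and $\Eoff\ge sh-(zh+2d)+1=kh-2\lfloor p/3\rfloor-1$.

For $s\ge k$, Theorem~\ref{thm:online} gives $\Eon=k(h-1)$. So $\Eon-\Eoff\le2\lfloor p/3\rfloor+1-k\le(p+9)/6$, and Lemma~\ref{lem:clique} gives $\Eon-\Eoff\le h-1$. For $s<k$ the difference is $0$ by Theorem~\ref{thm:online}.
\end{proof}

For $s\ge k$, the formula in Theorem~\ref{thm:offline} says that $\Eon-\Eoff=h-1$. By Observation~\ref{obs:circular}, this is false when $p<6h-15$.

\section{Conclusion}

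We have determined the extra space that online algorithms need to avoid shifts, for all values of $s$, $h$ and $p$. We have also determined the offline requirement when $p$ is even, when $s<\lfloor p/2\rfloor$, and when $p\ge80h(\log_2p)^2$. For each fixed $h$, this closes the gap from~\cite{Olsen2026} for all but finitely many $p$. In the worst case, knowledge of the future saves nothing when $p$ is even. It saves exactly $h-1$ slots when $p$ is odd and large and $s\ge\lfloor p/2\rfloor$.

The exact offline requirement remains open for odd $p$ with $5\le p<80h(\log_2p)^2$ and $s\ge\lfloor p/2\rfloor$, where our bounds differ by at most $\min\{h-1,(p+9)/6\}$. It would be interesting to know whether the larger of the lower bounds in Lemma~\ref{lem:clique} and Observation~\ref{obs:circular} is always the true value.

\begin{thebibliography}{99}

\bibitem{Abrego}
B.~M. \'Abrego, J.~Dandurand, S.~Fern\'andez-Merchant, E.~Lagoda, and Y.~Sapozhnikov.
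Book crossing numbers of the complete graph and small local convex crossing numbers.
arXiv:1607.00131.

\bibitem{Avriel2000}
M.~Avriel, M.~Penn, and N.~Shpirer.
Container ship stowage problem: complexity and connection to the coloring of circle graphs.
\emph{Discrete Applied Mathematics}, 103(1--3):271--279, 2000.

\bibitem{Bernhart1979}
F.~Bernhart and P.~C. Kainen.
The book thickness of a graph.
\emph{Journal of Combinatorial Theory, Series B}, 27(3):320--331, 1979.

\bibitem{Cornelsen2007}
S.~Cornelsen and G.~Di Stefano.
Track assignment.
\emph{Journal of Discrete Algorithms}, 5(2):250--261, 2007.

\bibitem{Demange2012}
M.~Demange, G.~Di Stefano, and B.~Leroy-Beaulieu.
On the online track assignment problem.
\emph{Discrete Applied Mathematics}, 160(7--8):1072--1093, 2012.

\bibitem{Demange2018}
M.~Demange and M.~Olsen.
A note on online colouring problems in overlap graphs and their complements.
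In \emph{WALCOM 2018}, LNCS 10755, pages 144--155. Springer, 2018.

\bibitem{Jansen2003}
K.~Jansen.
The mutual exclusion scheduling problem for permutation and comparability graphs.
\emph{Information and Computation}, 180(2):71--81, 2003.

\bibitem{Olsen2026}
M.~Olsen.
Online stacking with a few load/unload points.
arXiv:2606.21376, 2026.

\bibitem{Olsen2023}
M.~Olsen, L.~N. Andersen, and A.~Gross.
An asymptotically optimal algorithm for online stacking.
\emph{Mathematical Methods of Operations Research}, 97(2):161--178, 2023.

\bibitem{Vince1988}
A.~Vince.
Star chromatic number.
\emph{Journal of Graph Theory}, 12(4):551--559, 1988.

\bibitem{Wang2014}
N.~Wang, Z.~Zhang, and A.~Lim.
The stowage stack minimization problem with zero rehandle constraint.
In \emph{IEA/AIE (2)}, LNCS 8482, pages 456--465. Springer, 2014.

\end{thebibliography}

\end{document}
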